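# Sharp Noise Thresholds for Data-Driven Abstraction under Measurable Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many experiments are needed to build a sound abstraction of an unknown system $\dot x=f(x,u)+w(t)$ when the disturbance is any measurable signal with values in a set $W$ and every measurement has a worst-case error $\delta$. The experimenter chooses initial states and disturbance signals, and knows bounds on $f$ and its first $s$ derivatives. Suppose that the dimension is at least three, that the bound on $f$ exceeds the disturbance amplitude, and that $\delta$ is at most a small constant times the required precision $\varepsilon$. We prove that the optimal number $N$ of experiments satisfies
$$\log N\asymp\log(1/\varepsilon)+\delta\,\varepsilon^{-\kappa}.$$
If $W$ is a box, then $\kappa=1+1/s$. If $W$ is a ball, then $\kappa=3/2$ for $s=1$ and $\kappa=1$ for $s\ge2$. Precision proportional to the measurement error therefore needs superpolynomially many experiments for a box at every finite smoothness, but only polynomially many for a ball once $s\ge2$.

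Our upper bounds are deterministic and use only end states, at any fixed sampling time. Our lower bounds hold for adaptive, randomised methods that observe whole trajectories. With at least two inputs and a large enough state space, the same law governs controller synthesis for linear temporal logic specifications with robustness margin $\varepsilon$.

## I. Introduction

A controller for a safety-critical system has to work under every disturbance that the environment can produce. Abstraction-based design achieves this by overapproximating the one-step reachable sets, building a finite game from them, and solving the game for a specification in linear temporal logic (LTL) [2]. When no model is available, the reachable sets must be inferred from experiments.

Kazemi, Majumdar, Salamati, Soudjani and Wooding [1] do this for systems $\dot x=f(x,u)+w(t)$. They sample initial states and disturbance values, fit a growth bound by a scenario program, and obtain an abstraction that is valid on the whole state space with a prescribed confidence. Their disturbances are constant on each sampling interval, and their measurements are exact. They leave general disturbances as future work, because the space to be sampled then has infinite dimension.

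These two restrictions are linked. For constant disturbances, measurement error is harmless: a grid of $O(\varepsilon^{-2n})$ states and disturbance values gives precision $\varepsilon$ whenever the error $\delta$ is at most $\varepsilon/4$. For measurable disturbances, we show that the measurement error decides whether polynomially many experiments are enough.

Our main contribution, Theorem 7, determines the logarithm of the optimal number of experiments up to constant factors. It applies when $n\ge3$, the vector field has $s$ derivatives with known bounds, and the drift is allowed to exceed the disturbance amplitude. Equivalently, once $N$ exceeds a fixed power of $1/\delta$, the best precision that $N$ experiments can guarantee is of order
$$\delta+(\delta/\log N)^{1/\kappa}.$$

| Disturbance set | Smoothness | $\kappa$ | Precision from a sufficiently large polynomial budget |
|---|---|---|---|
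| box | $s\ge1$ | $1+1/s$ | $(\delta/\log(1/\delta))^{s/(s+1)}$ |
| ball | $s=1$ | $3/2$ | $(\delta/\log(1/\delta))^{2/3}$ |
| ball | $s\ge2$ | $1$ | $\delta$ |

Take Lipschitz dynamics and a box, as in [1]. The piecewise-constant assumption can then be removed at polynomial cost exactly when $\delta=O(\varepsilon^2\log(1/\varepsilon))$. If $\delta$ is a small fixed multiple of $\varepsilon$, the cost is $\exp(\Theta(1/\varepsilon))$, already in dimension three. The obstruction comes from the flat faces of the box. They let a disturbance push at full strength in one direction while steering along a thin, winding region in which the dynamics differ slightly. Any single experiment sees very little of such a region.

Section II states the problems, and Section III recalls the facts about path signatures that we need. Section IV gives the abstraction procedure for general disturbance sets, and Section V improves it for balls. Section VI proves the lower bounds. Section VII assembles the main theorem, and Section VIII discusses its limits.

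**Related Work.** Data-driven abstractions have been built with probably approximately correct guarantees [3], from scenario programs [1], [4], and from monotonicity [5]; see the survey [6]. The closest minimax result for reachability is due to Liu, Tabbara, Sibai and Mallada [7]. They obtain the rate $\varepsilon^{-n}$, up to logarithms, for undisturbed systems observed through independent exact endpoints. Disturbances, measurement errors and adaptive methods are outside their lower bound.

Exponential costs caused by bounded noise are classical in worst-case identification of linear systems [8], [9]. There the cost is exponential in the length of the impulse response. Here the state dimension is fixed, and the exponent depends on the precision, the smoothness and the shape of $W$. To our knowledge, no such law was known for reachability, abstraction or synthesis.

Our proofs use several existing ideas. Sontag, Wang and Megretski [10] showed that pulses identify generic bilinear systems while steps do not, and our general upper bound also uses signals supported on short windows. Approximating inputs through iterated integrals is standard [11], [12], and concise representations of paths are studied in [13]. Our counting follows the coding method of Kolmogorov and Tikhomirov [14].

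For known dynamics and strictly curved disturbance sets, Lew, Bonalli and Pavone [15] parameterise convex hulls of reachable sets by initial costates. We trace such extremals from inexact endpoints by successive approximations [16], and recover the reachable set itself. The passage from precision to completeness follows Liu [17]. The lower bound uses the unpredictable paths of Benjamini, Pemantle and Peres [18], in a random-drift form modelled on Häggström and Mossel [19].

## II. Preliminaries and Problem Statement

### A. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and the norms it induces, $B_r$ for the closed ball of radius $r$ about the origin, and $e_1,\dots,e_n$ for the standard basis. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the data $n,s,L,M,\tau,X,U,W$ introduced below. "Small" means smaller than such a constant.

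**Control Systems.** We consider
$$\dot x(t)=f(x(t),u)+w(t),\qquad u\in U,\quad w(t)\in W, \tag{1}$$
with the input held constant over sampling intervals of length $\tau>0$. The set $U$ is finite. The set $W\subset\mathbb R^n$ is compact and contains $0$, and $M_W:=\max_{w\in W}|w|$. *The box* means $W=[-\bar w,\bar w]^n$ and *the ball* means $W=B_{\bar w}$, where $\bar w>0$. The state space of interest is a compact rectangle $X\subset\mathbb R^n$ with $0$ in its interior.

For an integer $s\ge1$, the class $\mathcal F_s$ consists of all $f:\mathbb R^n\times U\to\mathbb R^n$ such that $|f|\le M$ and the derivatives $D_x^jf$, $0\le j\le s-1$, exist and are $L$-Lipschitz in $x$.

Let $\mathcal W$ be the set of measurable signals $[0,\tau]\to W$. Suppressing $f$ and $u$, we write $\varphi_t^w(x)$ for the solution of (1) from $x$, and $F_w:=\varphi^w_\tau$. The reachable set is
$$R_f(x,u):=\{F_w(x):w\in\mathcal W\}.$$
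For $t\le\tau$, the map $\varphi_t^w$ is a bijection of $\mathbb R^n$. By Grönwall's inequality, it and its inverse are Lipschitz with constant $\Lambda:=e^{L\tau}$.

**Specifications and Controllers.** Let $\Sigma^\varepsilon$ be the transition system on $X$ in which the successors of $(x,u)$ are the points of $R_f(x,u)+B_\varepsilon$. Successors outside $X$ are replaced by an absorbing state $\mathsf{out}$. Thus $\Sigma^0$ is the sampled system.

A specification consists of an initial set $X_{\mathsf{in}}\subseteq X$, a labelling of $X\cup\{\mathsf{out}\}$ by finitely many propositions, and an LTL formula. A controller maps finite sequences of sampled states to inputs. It *enforces* the specification if all closed-loop runs from $X_{\mathsf{in}}$ satisfy the formula. Measurement errors affect the experiments only; the deployed controller sees the sampled state.

### B. Problem Statement

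**Assumption 1.** The field $f\in\mathcal F_s$ is unknown. In an *endpoint experiment*, one chooses $x\in\mathbb R^n$, $u\in U$ and $w\in\mathcal W$, and receives a point $y$ with $|y-F_w(x)|\le\delta$. The errors are otherwise arbitrary.

For the lower bounds we also allow *full experiments*. These have any duration, report the whole trajectory with error at most $\delta$ at every instant, and let $u(t)\in U$ and $w(t)\in W$ be chosen by any well-posed causal rule.

> **Problem 1 (Data-driven Reachability).**
> **Inputs:** Access to experiments, and a precision $\varepsilon>0$.
> **Outputs:** Sets $\widehat R(x,u)$ with $R_f(x,u)\subseteq\widehat R(x,u)\subseteq R_f(x,u)+B_\varepsilon$ for all $x\in X$ and $u\in U$.

> **Problem 2 (Data-driven Synthesis).**
> **Inputs:** Access to experiments, a margin $\varepsilon>0$, and a specification that can be enforced on $\Sigma^\varepsilon$.
> **Outputs:** A controller that enforces the specification on $\Sigma^0$.

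An algorithm may be adaptive and randomised. It *solves* a problem if its output is correct with probability at least $2/3$, for every instance and every admissible choice of errors. We write $N_1(\varepsilon,\delta)$ and $N_2(\varepsilon,\delta)$ for the least number of experiments with which Problems 1 and 2 can be solved.

## III. Signatures of Paths

For a Lipschitz path $\xi$ in $\mathbb R^{n+1}$ and a word $I=(i_1,\dots,i_j)$ over $\{0,\dots,n\}$, let
$$\mathrm{Sig}^I(\xi):=\int_{t_1<\dots<t_j}d\xi^{i_1}(t_1)\cdots d\xi^{i_j}(t_j).$$
The step-$s$ signature $\mathrm{Sig}(\xi)$ collects these numbers for $j\le s$. We write $\xi*\xi'$ for $\xi$ followed by $\xi'$.

**Theorem 1 ([11, Chapter 7]).** *The step-$s$ signatures form a group $\mathbb G$, with $\mathrm{Sig}(\xi*\xi')=\mathrm{Sig}(\xi)\mathrm{Sig}(\xi')$. For $g,g'\in\mathbb G$, the minimum*
$$d(g,g'):=\min\{\mathrm{length}(\xi):\mathrm{Sig}(\xi)=g^{-1}g'\}$$
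*is attained and defines a left-invariant metric with compact closed balls. Scaling paths by $\lambda>0$ induces an automorphism of $\mathbb G$ that multiplies $d$ by $\lambda$.*

Consequently there is $Q=Q(n,s)$ such that every ball of $\mathbb G$ is covered by $Q$ balls of half its radius. We fix one such cover for each ball.

Fix $u$, and set $E_0=f(\cdot,u)$ and $E_i=e_i$ for $1\le i\le n$. Let $\pi_\xi(x)$ be the endpoint of the solution of $dx=\sum_iE_i(x)\,d\xi^i$ from $x$. The following estimate is standard.

**Lemma 1.** *If $f\in\mathcal F_s$, and $\xi,\xi'$ have the same step-$s$ signature and lengths at most $\ell$, then $|\pi_\xi(x)-\pi_{\xi'}(x)|\le C\ell^{s+1}$ for all $x$.*

*Proof.* Regard the $E_i$ as derivations and put $E_I=E_{i_1}\cdots E_{i_j}\mathrm{id}$. For $1\le j\le s$, this is a polynomial in the derivatives of $f$ of order at most $j-1$, so it is bounded and Lipschitz. Applying the fundamental theorem of calculus $s$ times gives
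$$\pi_\xi(x)=x+\sum_{1\le|I|\le s}E_I(x)\,\mathrm{Sig}^I(\xi)+\sum_{|I|=s}\int_{t_1<\dots<t_s}\big(E_I(x(t_1))-E_I(x)\big)\,d\xi^{i_1}\cdots d\xi^{i_s}.$$
The last sum is $O(\ell^{s+1})$, because $|x(t_1)-x|\le C\ell$. The other terms agree for $\xi$ and $\xi'$. ∎

## IV. Data-Driven Abstraction

In this section $W$ is any compact set containing $0$. We first replace all signals on a time window by a finite dictionary. We then test one window at a time and compose the results.

### A. Dictionaries of disturbances

**Definition 1.** A set $\mathcal A\subseteq\mathcal W$ is *sufficient* if $R_f(x,u)=\{F_w(x):w\in\mathcal A\}$ for all $f\in\mathcal F_s$, $x$ and $u$. A *$(T,\gamma)$-dictionary* for $\mathcal A$ is a finite set $\mathcal D$ of signals $[0,T]\to W$ with the following property. For every piece $w$ of duration $T$ of a signal in $\mathcal A$, shifted to $[0,T]$, there is $v\in\mathcal D$ such that
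$$|\varphi_T^w(x)-\varphi_T^v(x)|\le\gamma\qquad\text{for all }f\in\mathcal F_s,\ u\in U,\ x\in\mathbb R^n.$$

**Lemma 2.** *For $T\le\tau$ and $0<\gamma\le\min\{T,1/2\}$, the set $\mathcal W$ has a $(T,\gamma)$-dictionary with*
$$\log|\mathcal D|\le C\big(T(T/\gamma)^{1/s}+\log(1/\gamma)\big).$$

*Proof.* Let $k,m\ge1$ be integers, $r=T/k$ and $b=1+M_W$. To a signal $w$ associate the $b$-Lipschitz path $\xi(t)=(t,\int_0^tw)$. Let $\xi_i$ be its restriction to $[(i-1)r,ir]$, and let $g_i$ be the signature of its restriction to $[0,ir]$. Then $g_0$ is the identity and $d(g_{i-1},g_i)\le br$.

We assign a code to $w$. Put $c_0=g_0$. If $d(c_{i-1},g_{i-1})\le br$, then $g_i$ lies in the ball of radius $2br$ about $c_{i-1}$. Record a member of the fixed cover of this ball that contains $g_i$, and call its centre $c_i$. After step $k$, halve the ball containing $g_k$ another $m$ times in the same way. There are at most $Q^{k+m}$ codes. Let $\mathcal D$ contain one signal for each code that occurs.

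Suppose $w$ and $w'$ have the same code. By Theorem 1 there are paths $\rho_i$ with signature $g_i^{-1}g_i'$ and length at most $2br$. The path $\rho_0$ is trivial, and $\rho_k$ has length at most $2br\,2^{-m}$. The paths
$$\xi_i*\rho_i\qquad\text{and}\qquad\rho_{i-1}*\xi_i'$$
both have signature $g_{i-1}^{-1}g_i'$ and length at most $3br$.

Put $x_i=\varphi^w_{ir}(x)$, $x_i'=\varphi^{w'}_{ir}(x)$ and $\Delta_i=|\pi_{\rho_i}(x_i)-x_i'|$. The map $\pi_{\xi'_i}$ is $e^{Lr}$-Lipschitz, so Lemma 1 gives
$$\Delta_i\le|\pi_{\rho_i}\pi_{\xi_i}x_{i-1}-\pi_{\xi_i'}\pi_{\rho_{i-1}}x_{i-1}|+e^{Lr}\Delta_{i-1}\le Cr^{s+1}+e^{Lr}\Delta_{i-1}.$$
Since $\Delta_0=0$, we obtain $\Delta_k\le CTr^s$. The map $\pi_{\rho_k}$ moves points by at most $C2^{-m}$, so
$$|x_k-x_k'|\le CTr^s+C2^{-m}.$$
This is at most $\gamma$ for $k=\lceil C_1T(T/\gamma)^{1/s}\rceil$ and $m=\lceil\log_2(C_1/\gamma)\rceil$, with $C_1$ a large constant. ∎

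### B. Composition of experiments

Intermediate states are not observed, but invertibility of the flow makes them unnecessary. If $w$ vanishes after time $t$ and $w'$ vanishes before time $t$, then
$$F_{w+w'}=F_{w'}\circ F_0^{-1}\circ F_w. \tag{2}$$
To see this, let $S$ be the transition map from time $t$ to time $\tau$ under $w'$. Then $F_w=\varphi^0_{\tau-t}\circ\varphi_t^w$ and $F_{w'}=S\circ\varphi^0_t$. The undisturbed flows on the right of (2) cancel, leaving $S\circ\varphi_t^w$.

Divide $[0,\tau]$ into $K$ windows of length $T=\tau/K$. For $v\in\mathcal D$, let $v_{[j]}$ equal $v$ on the $j$th window and zero elsewhere.

> **Algorithm 1: Data-Driven Reachability** (for each $u\in U$)
>
> **Data:** $K$, $\gamma$, and a $(T,\gamma)$-dictionary $\mathcal D$ for a sufficient set $\mathcal A$.
> 1. Choose a $\gamma$-net $G$ of $X^+:=X+B_{(2M+M_W)\tau}$ with $|G|\le C\gamma^{-n}$.
> 2. From each $z\in G$, measure the endpoint $y(z,0)$ under the zero signal, and $y(z,v_{[j]})$ for all $v\in\mathcal D$ and $1\le j\le K$.
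> 3. Put an edge $z\to z'$ in layer $j$ if $|y(z,v_{[j]})-y(z',0)|\le5\Lambda\gamma$ for some $v\in\mathcal D$.
>
> **Result:** For $x\in X$, let $z_0$ be a nearest point of $G$. Return as $\widehat R(x,u)$ the union of the balls $y(z_K,0)+B_{2\Lambda\gamma}$ over all paths $z_0\to\dots\to z_K$ through layers $1,\dots,K$.

**Theorem 2.** *If $\delta\le\gamma\le1$, Algorithm 1 solves Problem 1 with precision $11\Lambda^3K\gamma$. It uses at most $C\gamma^{-n}K|\mathcal D|$ endpoint experiments, all chosen in advance.*

*Proof.* The count is immediate. For the first inclusion, take $w\in\mathcal A$ and define
$$\zeta_j=F_0^{-1}\big(F_{w\mathbf 1_{[0,jT)}}(x)\big)\in X^+.$$
Then $\zeta_0=x$ and $F_0(\zeta_K)=F_w(x)$. By (2),
$$F_0(\zeta_j)=F_{w\mathbf 1_{[(j-1)T,jT)}}(\zeta_{j-1}).$$
Let $z_j\in G$ be nearest to $\zeta_j$, and let $v$ be the dictionary entry for the $j$th piece of $w$. The two roundings and the replacement by $v$ each move an endpoint by at most $\Lambda\gamma$. Hence
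$$|y(z_{j-1},v_{[j]})-y(z_j,0)|\le3\Lambda\gamma+2\delta\le5\Lambda\gamma.$$
So $z_0,\dots,z_K$ is a path. Also $|F_w(x)-y(z_K,0)|\le\Lambda\gamma+\delta\le2\Lambda\gamma$, and therefore $F_w(x)\in\widehat R(x,u)$.

For the second inclusion, take any path. Let $v^j$ be a signal, supported on window $j$, that witnesses its $j$th edge. Then $|F_{v^j}(z_{j-1})-F_0(z_j)|\le7\Lambda\gamma$. Put $w^j=v^{j+1}+\dots+v^K\in\mathcal W$ and $q_j=F_{w^j}(z_j)$. By (2),
$$q_{j-1}=F_{w^j}F_0^{-1}\big(F_{v^j}(z_{j-1})\big),\qquad q_j=F_{w^j}F_0^{-1}\big(F_0(z_j)\big).$$
Thus $|q_j-q_{j-1}|\le7\Lambda^3\gamma$. The point $q_0$ is within $\Lambda\gamma$ of $F_{w^0}(x)\in R_f(x,u)$, and $q_K=F_0(z_K)$ is within $\gamma$ of $y(z_K,0)$. Every point of the output ball is therefore within
$$7K\Lambda^3\gamma+3\Lambda\gamma+\gamma\le11\Lambda^3K\gamma$$
of $R_f(x,u)$. ∎

Each window contributes one measurement error, while longer windows need larger dictionaries. The next theorem balances these costs.

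**Theorem 3.** *For small $\varepsilon$ and $0\le\delta\le\varepsilon/(11\Lambda^3)$, Problem 1 is solved with certainty by $N$ endpoint experiments chosen in advance, where*
$$\log N\le C\big(\log(1/\varepsilon)+\delta\varepsilon^{-1-1/s}\big).$$

*Proof.* With the convention $1/0=\infty$, take
$$K=\left\lfloor\min\left\{\frac{\varepsilon}{11\Lambda^3\delta},\frac1\varepsilon\right\}\right\rfloor,\qquad\gamma=\frac{\varepsilon}{11\Lambda^3K}. \tag{3}$$
Then $K\ge1$, $\delta\le\gamma$, and
$$\gamma\ge c\varepsilon^2,\qquad T/\gamma=11\Lambda^3\tau/\varepsilon,\qquad T\le C(\delta/\varepsilon+\varepsilon). \tag{4}$$
Lemma 2 gives $\log|\mathcal D|\le C(\delta\varepsilon^{-1-1/s}+\log(1/\varepsilon))$. Apply Theorem 2. ∎

### C. Finite abstractions and controllers

**Proposition 1.** *A correct output for Problem 1 with precision $\varepsilon/2$ yields, without further experiments, a finite abstraction $\widehat\Sigma$ with two properties. Every controller enforcing the specification on $\widehat\Sigma$ refines to one enforcing it on $\Sigma^0$. If the specification can be enforced on $\Sigma^\varepsilon$, it can be enforced on $\widehat\Sigma$. In particular, $N_2(\varepsilon,\delta)\le N_1(\varepsilon/2,\delta)$.*

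*Proof.* Partition $X$ into finitely many cells of diameter at most $\eta=\varepsilon/(2\Lambda+2)$, each with a constant label and either contained in or disjoint from $X_{\mathsf{in}}$. Choose a representative $\hat x$ in each cell. The abstract successors of $(\hat x,u)$ are the representatives of the cells that meet $\widehat R(\hat x,u)+B_{\Lambda\eta}$, together with $\mathsf{out}$ if this set is not contained in $X$.

For $x$ in the cell of $\hat x$, we have $R_f(x,u)\subseteq R_f(\hat x,u)+B_{\Lambda\eta}$. Replacing states by representatives therefore maps runs of $\Sigma^0$ to runs of $\widehat\Sigma$ with the same inputs and labels. This gives the first property.

Since $\varepsilon/2+\Lambda\eta+\eta=\varepsilon$, every transition of $\widehat\Sigma$ is a transition of $\Sigma^\varepsilon$. A controller for $\Sigma^\varepsilon$, restricted to sequences of abstract states, therefore works for $\widehat\Sigma$. Solving the finite LTL game on $\widehat\Sigma$ then solves Problem 2. ∎

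## V. Abstraction via Extremal Disturbances

In this section $W=B_{\bar w}$. Fix $x$ and $u$, and suppose first that $f\in\mathcal F_2$. Let $A_w(t)$ be the transition matrix from time $t$ to time $\tau$ of the linearisation of (1) along $\varphi^w_t(x)$. Put
$$P_w(t):=A_w(t)^\top A_w(0)^{-\top}.$$
This matrix solves $\dot P=-Df(\varphi_t^w(x),u)^\top P$ with $P(0)=I$, so it depends only on the past of $w$. The matrices $A_w(t)$, $P_w(t)$ and their inverses have norm at most $\Lambda$, and $A_w$ is $L\Lambda$-Lipschitz in $t$.

We have $|\varphi_t^w(x)-\varphi_t^{w'}(x)|\le\Lambda\int_0^t|w-w'|$. Since $Df$ is Lipschitz, variation of constants gives
$$\Big|F_{w'}(x)-F_w(x)-\int_0^\tau A_w(w'-w)\,dt\Big|\le C\|w'-w\|_{L^1}^2, \tag{5}$$
$$|A_w(t)-A_{w'}(t)|\le C\|w-w'\|_{L^1},\qquad|P_w(t)-P_{w'}(t)|\le C\int_0^t|w-w'|. \tag{6}$$

The next lemma is a form of the maximum principle that also covers interior points of the reachable set.

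**Lemma 3.** *Let $f$ be bounded, with bounded Lipschitz derivative. Every $y\in R_f(x,u)$ equals $F_w(x)$ for a signal of the form*
$$w(t)=\lambda\,\frac{p(t)}{|p(t)|},\qquad p(t)=A_w(t)^\top\nu,\qquad0\le\lambda\le\bar w,\quad\nu\ne0.$$

*Proof.* Choose $w$ with $F_w(x)=y$ and with $\lambda=\|w\|_\infty$ minimal. A minimiser exists by weak-$*$ compactness, because weak-$*$ convergence of bounded signals implies uniform convergence of their integrals, and hence of the trajectories. If $\lambda=0$, any $\nu\ne0$ will do.

Let $\lambda>0$. Put $\mathcal Tv=\int_0^\tau A_wv\,dt$ and $\mathcal C=\{\mathcal Tv:\|v\|_\infty\le\lambda\}$. Suppose $\mathcal Tw$ is interior to the convex set $\mathcal C$. Then $\mathcal Tv=\mathcal Tw$ for some $v$ with $\|v\|_\infty<\lambda$. For $0<\theta<1$, the signal $w_\theta=w+\theta(v-w)$ has norm at most $\lambda-\theta(\lambda-\|v\|_\infty)$. By (5), the miss $d=y-F_{w_\theta}(x)$ is $O(\theta^2)$.

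The curve $\varphi_t^{w_\theta}(x)+td/\tau$ ends at $y$. It solves (1) for a signal within $(1/\tau+L)|d|$ of $w_\theta$. For $\theta$ near zero this signal has norm less than $\lambda$, a contradiction.

So $\mathcal C$ has a supporting functional $\nu\ne0$ at $\mathcal Tw$. With $p=A_w^\top\nu$, which never vanishes, this says $\int p\cdot w=\lambda\int|p|$. Hence $w=\lambda p/|p|$ almost everywhere. ∎

### A. Lipschitz vector fields

**Theorem 4.** *Let $W$ be the ball and $s=1$. For small $\varepsilon$ and $0\le\delta\le\varepsilon/(11\Lambda^3)$, Problem 1 is solved with certainty by $N$ endpoint experiments chosen in advance, where*
$$\log N\le C\big(\log(1/\varepsilon)+\delta\varepsilon^{-3/2}\big).$$

*Proof.* We first show that the set $\mathcal A$ of $\bar wL$-Lipschitz signals in $\mathcal W$ is sufficient. Let $y=F_w(x)$, and let $f_i\to f$ be mollifications, so that $|Df_i|\le L$. By Lemma 3, the endpoint of $w$ under $f_i$ is also the endpoint of a signal $w_i=\lambda_ip_i/|p_i|$ under $f_i$. Since $|\dot p_i|\le L|p_i|$, we have $w_i\in\mathcal A$. A subsequence converges uniformly to some $w'\in\mathcal A$, and $F_{w'}(x)=y$.

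We now build a dictionary for $\mathcal A$, with $K$ and $\gamma$ as in (3). Let $k=\lceil C_1T(T/\gamma)^{1/2}\rceil$, $\ell=T/k$ and $I_w(t)=\int_0^tw$. For $i=0,\dots,k$, record the cell containing $w(i\ell)$ in a grid of mesh $\ell$, and the cell containing $I_w(i\ell)$ in a grid of mesh $\ell^2$.

The first record has at most $(C/\ell)^n$ values, and $\ell\ge c\gamma$. Given one record, the next has at most $C$ values, because
$$w(t+\ell)=w(t)+O(\ell),\qquad I_w(t+\ell)=I_w(t)+\ell w(t)+O(\ell^2).$$
Finally, record the cell of $I_w(T)$ in a grid whose cells have diameter $\gamma/2$. Choosing one signal for each complete record that occurs gives a set $\mathcal D$ with $\log|\mathcal D|\le C(k+\log(1/\gamma))$.

If $w$ and $v$ have the same record, then $|I_w-I_v|\le C\ell^2$ on $[0,T]$. By Grönwall's inequality, their trajectories stay within $C\ell^2$. The integral form of (1) then gives
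$$|\varphi_T^w(x)-\varphi_T^v(x)|\le\gamma/2+CT\ell^2\le\gamma$$
for large $C_1$. So $\mathcal D$ is a dictionary. By (4), $k\le C(1+\delta\varepsilon^{-3/2})$, and Theorem 2 completes the proof. ∎

### B. Vector fields with Lipschitz derivative

For $s\ge2$, the extremals can be traced directly from measurements. Let $h$ be small, with $\tau/h$ an integer and $\delta\le h^2$. Divide $[0,\tau]$ into intervals of length $h$.

Given $w\in\mathcal W$, an interval $J$ and an index $i$, run the two signals that equal $\pm\bar we_i$ on $J$ and $w$ elsewhere. Call the measurements $y^\pm$. For $t\in J$, let the $i$th column of $\widehat A_w(t)$ be $(y^+-y^-)/(2\bar wh)$. By (5),
$$y^+-y^-=2\bar w\int_JA_we_i\,dt+O(h^2).$$
Hence $\widehat A_w(t)$ is invertible. With $\widehat P_w(t):=\widehat A_w(t)^\top\widehat A_w(0)^{-\top}$, we have
$$\|\widehat A_w-A_w\|_\infty+\|\widehat P_w-P_w\|_\infty\le Ch. \tag{7}$$
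This estimate costs $2n\tau/h$ experiments.

> **Algorithm 2: Tracing Extremal Disturbances** (for given $x,u$)
>
> For each $\lambda$ in an $h^2$-net of $[0,\bar w]$ and each $p_0$ in an $h$-net of the unit sphere:
> 1. Set $w_0=0$ and $m=\lceil\log(1/h)\rceil$.
> 2. For $i=0,\dots,m-1$, estimate $\widehat P_{w_i}$, and set $\omega_{i+1}(t)=\widehat P_{w_i}(t)p_0/|\widehat P_{w_i}(t)p_0|$ and $w_{i+1}=\lambda\omega_{i+1}$.
> 3. Estimate $\widehat A_{w_m}$. For each $b$ in an $h^2$-net of $B_1$, run the pointwise projection of $w_m+\widehat A_{w_m}^{-1}b$ onto $W$.
>
> **Result:** The set $Y(x,u)$ of all measured endpoints.

**Theorem 5.** *Let $W$ be the ball and $s\ge2$. For small $\varepsilon$ and $0\le\delta\le c\varepsilon$, Problem 1 is solved with certainty by at most $\varepsilon^{-C}$ adaptively chosen endpoint experiments.*

*Proof.* Every point of $Y(x,u)$ is within $\delta\le h^2$ of $R_f(x,u)$. We show that every $y\in R_f(x,u)$ is within $Ch^2$ of $Y(x,u)$.

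By Lemma 3, $y=F_{w^*}(x)$ with $w^*=\lambda^*\omega^*$, $\omega^*=p/|p|$ and $p=A_{w^*}^\top\nu$. Normalise $|p(0)|=1$. Then $p(t)=P_{w^*}(t)p(0)$, $|\nu|\le\Lambda$ and $\Lambda^{-1}\le|p(t)|\le\Lambda$. Consider the run with $|\lambda-\lambda^*|\le h^2$ and $|p_0-p(0)|\le h$.

*The iteration finds $w^*$ to within $O(h)$.* Put $\Delta_i(t)=|w_i(t)-w^*(t)|$. By (6) and (7),
$$|\omega_{i+1}(t)-\omega^*(t)|+\Delta_{i+1}(t)\le C_2h+C_2\int_0^t\Delta_i$$
for a constant $C_2$. Induction gives $\Delta_i(t)\le C_2he^{C_2t}+\bar w(C_2t)^i/i!$. The last term is at most $Ce^{-i}$. Hence
$$\|\omega_m-\omega^*\|_\infty+\|w_m-w^*\|_\infty\le Ch.$$

*The endpoint error in direction $\nu$ is $O(h^2)$.* Let $d=y-F_{w_m}(x)$. By (5),
$$d=\int_0^\tau A_{w^*}(w^*-w_m)\,dt+O(h^2), \tag{8}$$
so $|d|\le Ch$. Since $1-\omega^*\cdot\omega_m=|\omega^*-\omega_m|^2/2$, we also have
$$\nu\cdot d=\int_0^\tau|p|\,(\lambda^*-\lambda\,\omega^*\cdot\omega_m)\,dt+O(h^2)=O(h^2).$$

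*Step 3 removes the remaining error.* Choose $b$ in the net with $|b-d/\tau|\le h^2$, and put $v=\widehat A_{w_m}^{-1}b$. By (6) and (7),
$$v(t)=A_{w^*}(t)^{-1}d/\tau+O(h^2).$$
It follows that $|v|=O(h)$ and $p\cdot v=\nu\cdot d/\tau+O(h^2)=O(h^2)$. Therefore $w_m\cdot v=w^*\cdot v+O(h^2)=O(h^2)$, and
$$|w_m+v|^2\le\bar w^2+O(h^2).$$
The projected signal is thus $\tilde w=w_m+v+O(h^2)$. By (5) and (8),
$$F_{\tilde w}(x)-y=\int_0^\tau A_{w^*}(w_m-w^*)\,dt+\int_0^\tau A_{w^*}v\,dt+O(h^2)=-d+d+O(h^2).$$

So $Y(x,u)$ and $R_f(x,u)$ are at Hausdorff distance at most $C_3h^2$. Run Algorithm 2 for every input and every point of an $h^2$-net of $X$. For $x\in X$ with nearest net point $x'$, return $Y(x',u)+B_{(C_3+\Lambda)h^2}$. This has precision $2(C_3+\Lambda)h^2$. Take $h$ to be a small multiple of $\sqrt\varepsilon$. All nets and loops have size polynomial in $1/h$. ∎

## VI. Lower Bounds

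In this section $n\ge3$, $M>\bar w$, and $W$ is the box or the ball. Write $z=(x_2,x_3)$, and put
$$\mu=(M+\bar w)/2,\qquad V=\mu+\bar w,\qquad V_0=\mu-\bar w>0.$$
The reference system is the constant field $f_0=\mu e_1$. Under $f_0$, the coordinate $x_1$ increases at a speed between $V_0$ and $V$.

### A. A tube of faster motion

Let
$$a=16\varepsilon/\tau,\qquad r=C_1\varepsilon^{1/s},\qquad\sigma=\begin{cases}\bar w&\text{for the box},\\ \sqrt{a\bar w/8}&\text{for the ball},\end{cases}$$
where $C_1\ge1$ is a large constant. For small $\varepsilon$,
$$(\bar w-a/8,\zeta,0,\dots,0)\in W\qquad\text{for all }\zeta\in\mathbb R^2\text{ with }|\zeta|\le\sigma. \tag{9}$$
Thus $\sigma$ is the sideways speed available to a disturbance that pushes forward at almost full strength.

Fix smooth functions $\psi:\mathbb R\to[0,1]$ and $\chi:\mathbb R^2\to[0,1]$. The function $\psi$ is supported in $(0,1)$ and equals $1$ on $[1/8,7/8]$. The function $\chi$ is supported in the disc of radius $2$ and equals $1$ on the unit disc.

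Let $r\le\ell\le2V\tau/5$ and $k=\lceil2V\tau/\ell\rceil$. For $Z_0,\dots,Z_k\in\mathbb R^2$ and $U'\subseteq U$, define
$$H_Z(x)=a\sum_{i=0}^{k-1}\psi(x_1/\ell-i)\,\chi(z/r-Z_i),\qquad f_{Z,U'}(x,u)=\big(\mu+\mathbf 1_{\{u\in U'\}}H_Z(x)\big)e_1.$$
The entrance of this tube is $x^*=(0,rZ_0,0,\dots,0)$.

**Lemma 4.** *For large $C_1$ and small $\varepsilon$, we have $f_{Z,U'}\in\mathcal F_s$. If*
$$|Z_{i+1}-Z_i|\le\min\{1,\sigma\ell/(2Vr)\}\quad\text{for all }i,$$
*then for $u\in U'$ the set $R_{f_{Z,U'}}(x^*,u)$ contains a point with $x_1\ge V\tau+4\varepsilon$.*

*Proof.* The summands of $H_Z$ have disjoint supports, so $|f_{Z,U'}|\le\mu+a\le M$. For $1\le j\le s$, we have $|D^jH_Z|\le Car^{-j}\le Car^{-s}\le L$.

Define $x_1(t)$ by $x_1(0)=0$ and
$$\dot x_1=V-a/8+a\sum_i\psi(x_1/\ell-i).$$
Put $z(t)=r\bar Z(x_1(t)/\ell)$, where $\bar Z$ interpolates the $Z_i$ linearly. Since $0<\dot x_1<2V$, this is defined up to time $\tau$, and $|\dot z|\le\sigma$. While $x_1\in[i\ell,(i+1)\ell]$, we have $\chi(z/r-Z_i)=1$. The curve therefore solves (1) for $w=(\bar w-a/8,\dot z,0,\dots,0)$, which is admissible by (9).

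The time to cross one slab $[i\ell,(i+1)\ell]$ is at most
$$\ell\left(\frac{3/4}{V+7a/8}+\frac{1/4}{V-a/8}\right)=\frac\ell V\left(1-\frac{5a}{8V}+O(a^2)\right)\le\frac{\ell}{V+a/2}.$$
Let $\theta\le\ell/V\le2\tau/5$ be the time spent in the last, incomplete slab. Then
$$x_1(\tau)\ge(V+a/2)(\tau-\theta)+(V-a/8)\theta\ge V\tau+a\tau/4=V\tau+4\varepsilon.\qquad∎$$

### B. An unpredictable tube

We need a random tube that no prescribed trajectory is likely to follow for long. A simple random walk is not enough, since in the plane its expected number of returns is unbounded. Following [18], [19], we give the walk a random drift at every dyadic scale.

Let $\zeta_{j,m}$, for $j,m\ge0$, be independent and uniform on the unit disc, and let $c_j=1/((j+1)(j+2))$. Define
$$Z_0=0,\qquad Z_{i+1}=Z_i+\sum_{j\ge0}c_j\,\zeta_{j,\lfloor i/2^j\rfloor}. \tag{10}$$
Since $\sum_jc_j=1$, the increments have length at most $1$. The next lemma adapts [18, Lemma 3.1] to occupation measures, using the moment argument of Khas'minskii [20].

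**Lemma 5.** *There is an absolute constant $\Gamma$ with the following property. Let $\alpha_0,\dots,\alpha_{k-1}$ be deterministic measures on $\mathbb R^2$ of mass at most $1$, and put $Y_i=\alpha_i(\{q:|q-Z_i|\le2\})$. Then, for all $t\ge0$,*
$$\mathbb P\Big(\sum_iY_i\ge t\Big)\le2e^{-t/(2\Gamma)}.$$

*Proof.* Let $\mathcal G_i$ be generated by the variables $\zeta_{j,m}$ with $m2^j<i$. Then $Y_0,\dots,Y_i$ are $\mathcal G_i$-measurable.

Given $d\ge2$, choose $j$ with $2^{j+1}\le d<2^{j+2}$, and let $m=\lceil i/2^j\rceil$. The block $\{m2^j,\dots,(m+1)2^j-1\}$ lies in $\{i,\dots,i+d-1\}$. Hence $Z_{i+d}$ equals $c_j2^j\zeta_{j,m}$ plus a function of the other variables, and $\zeta_{j,m}$ is not among the generators of $\mathcal G_i$. Conditioning on all the other variables and integrating against $\alpha_{i+d}$ gives
$$\mathbb E[Y_{i+d}\mid\mathcal G_i]\le4(c_j2^j)^{-2}.$$
Consequently,
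$$\mathbb E\Big[\sum_{i'\ge i}Y_{i'}\,\Big|\,\mathcal G_i\Big]\le\Gamma:=2+\sum_{j\ge0}2^{j+3}(c_j2^j)^{-2}<\infty.$$
Conditioning successively, starting from the last factor, we obtain for every integer $l\ge1$
$$\mathbb E\Big(\sum_iY_i\Big)^l\le l!\sum_{i_1\le\dots\le i_l}\mathbb E[Y_{i_1}\cdots Y_{i_l}]\le l!\,\Gamma^l.$$
Thus $\mathbb E\exp(\sum_iY_i/(2\Gamma))\le2$, and Markov's inequality applies. ∎

### C. The cost of finding the tube

**Theorem 6.** *Let $n\ge3$ and $M>\bar w$. Put $\kappa=1+1/s$ for the box, $\kappa=3/2$ for the ball with $s=1$, and $\kappa=1$ for the ball with $s\ge2$. For small $\varepsilon$ and $0\le\delta\le\varepsilon$, every algorithm solving Problem 1 with $N$ full experiments satisfies*
$$\log N\ge c\big(\log(1/\varepsilon)+\delta\varepsilon^{-\kappa}\big).$$
*The same holds for Problem 2 if $|U|\ge2$ and $X\supseteq B_{2+(M+M_W)\tau}$.*

*Proof.* Fix an initial state and signals $u(\cdot)$ and $w(\cdot)$. Let $x^0(t)$ and $x(t)$ be the trajectories under $f_0$ and $f_{Z,U'}$. They differ only in the first coordinate, by the nondecreasing function
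$$\Delta(t)=\int_0^t\mathbf 1_{\{u(t')\in U'\}}H_Z(x(t'))\,dt'.$$
Say that the experiment *detects* the tube if $\Delta$ ever exceeds $\delta$. We give two distributions of $Z$ that satisfy Lemma 4, each with a bound $p$ on the detection probability of every fixed experiment. Choose $r_0\in(0,1]$ with $B_{r_0}\subseteq X$.

*Winding tubes.* Suppose that $W$ is the box, or that $W$ is the ball and $s=1$. Take $\ell=2Vr/\sigma$, and take $Z$ from (10). Then $\ell\ge r\ge\delta$, $\ell\to0$ as $\varepsilon\to0$, and $a\ell\asymp\varepsilon^\kappa$.

Let $J_i$ be the set of times at which $x_1^0(t)\in[(i-1)\ell,(i+1)\ell]$. It has measure at most $2\ell/V_0$. Let $\alpha_i$ be the image of the measure $(V_0/(2\ell))\,dt$ on $J_i$ under $t\mapsto z(t)/r$. These measures have mass at most $1$ and do not depend on $Z$.

As long as $\Delta\le\delta$, the $i$th summand of $H_Z(x(t))$ can be nonzero only if $t\in J_i$ and $|z(t)/r-Z_i|\le2$. Evaluating $\Delta$ when it first reaches $\delta$, we see that detection implies
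$$\delta\le\frac{2a\ell}{V_0}\sum_iY_i.$$
By Lemma 5, we may take
$$p=2\exp(-c\,\delta\varepsilon^{-\kappa}). \tag{11}$$

*Straight tubes.* For either set $W$ and any $s$, take $\ell=r$ and $Z_i=\zeta/r$ for all $i$, where $\zeta$ is uniform on the disc of radius $r_0$. Detection requires $x^0$ to meet the support of $H_Z$. The trajectory $x^0$ spends a single time interval, of length at most $C$, in the slab $0\le x_1\le k\ell$. During that time $z(t)$ traces a curve of length at most $C$, whose $2r$-neighbourhood has area at most $Cr$. So we may take
$$p=C\varepsilon^{1/s}. \tag{12}$$

*Adaptive algorithms.* Run the algorithm on $f_0$ with exact measurements, and call this the reference run. Given the algorithm's random choices, its experiments are fixed and independent of $(Z,U')$.

On $f_{Z,U'}$, choose the errors as follows. Report the trajectory that $f_0$ would produce for as long as it is within $\delta$ of the true one, and report the truth afterwards. With the same random choices, the two runs coincide unless an experiment of the reference run detects the tube. This has probability at most $Np$.

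*Problem 1.* Take $U'=U$. An output that is correct for $f_0$ has $\widehat R(x^*,u)\subseteq\{x_1\le V\tau+\varepsilon\}$. By Lemma 4, it is wrong for $f_{Z,U}$. The average failure probability on $f_{Z,U}$ is therefore at least $2/3-Np$. It must be at most $1/3$, so $N\ge1/(3p)$.

*Problem 2.* Choose $u^*\in U$ uniformly and independently, and let $U'=U\setminus\{u^*\}$. Let $X_{\mathsf{in}}=\{(0,z,0,\dots,0):|z|\le r_0\}$. The specification requires the next sampled state to lie in $\{x\in X:x_1\le V\tau+2\varepsilon\}$.

The input $u^*$ enforces this on $\Sigma^\varepsilon$. By Lemma 4, a correct controller must choose $u^*$ at $x^*$. The output of the reference run is independent of $(u^*,Z)$, so it does this with probability at most $1/2$. Hence $2/3\le1/2+Np$, and $N\ge1/(6p)$.

In both problems, (12) gives $\log N\ge s^{-1}\log(1/\varepsilon)-C$. For the ball with $s\ge2$ this proves the claim, since $\delta/\varepsilon\le1$. In the other cases, (11) also gives $\log N\ge c\,\delta\varepsilon^{-\kappa}-\log12$, and we average the two bounds. ∎

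**Remark 1.** The argument for Problem 1 uses only the largest first coordinate of the output. It therefore also applies to methods that return rectangles, as growth bounds do, with precision measured against the smallest rectangle containing the reachable set.

## VII. Sample Complexity

We can now state the main result.

**Theorem 7.** *Let $n\ge3$, $s\ge1$, $M>\bar w$ and $\tau>0$. Let $W$ be the box or the ball, and put*
$$\kappa=\begin{cases}1+1/s&\text{for the box},\\ 3/2&\text{for the ball and }s=1,\\ 1&\text{for the ball and }s\ge2.\end{cases}$$
*There are constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le c\varepsilon$,*
$$\log N_1(\varepsilon,\delta)\asymp\log(1/\varepsilon)+\delta\,\varepsilon^{-\kappa}.$$
*The same holds for $N_2(\varepsilon,\delta)$ if $|U|\ge2$ and $X\supseteq B_{2+(M+M_W)\tau}$. Both statements hold for endpoint experiments and for full experiments.*

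*Proof.* The upper bounds are Theorems 3, 4 and 5, together with Proposition 1. The lower bounds are Theorem 6. A full experiment gives at least the information of an endpoint experiment. ∎

**Corollary 1.** *Under the assumptions of Theorem 7, let $\varepsilon^*(N,\delta)$ be the infimum of the precisions for which $N$ endpoint experiments solve Problem 1. There is a constant $C_0$ such that, for small $\delta>0$ and all $N\ge\delta^{-C_0}$,*
$$\varepsilon^*(N,\delta)\asymp\delta+(\delta/\log N)^{1/\kappa}.$$

*Proof.* Take $\varepsilon=C_1(\delta+(\delta/\log N)^{1/\kappa})$. For large $C_0$ and $C_1$, Theorem 7 gives
$$\log N_1(\varepsilon,\delta)\le C\big(\log(1/\delta)+C_1^{-\kappa}\log N\big)\le\log N.$$

For the lower bound, the constant fields $0$ and $(\delta/\tau)e_1$ can produce identical measurements, and their reachable sets differ by a shift of length $\delta$. Hence $\varepsilon^*\ge\delta$. Now put $\varepsilon_1=c_1(\delta/\log N)^{1/\kappa}$ with $c_1$ small. If $\varepsilon_1\ge\delta$, Theorem 6 gives $\log N_1(\varepsilon_1,\delta)\ge c\,c_1^{-\kappa}\log N>\log N$. Thus $\varepsilon^*\ge\max\{\delta,\varepsilon_1\}$. ∎

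**Remark 2.** The error $\delta$ need not come from a sensor. Suppose endpoints are measured exactly, but an arbitrary unrecorded disturbance of amplitude $\delta'$ is added to the chosen signal. It moves the endpoint by at most $\Lambda\tau\delta'$. Conversely, the correction used in Lemma 3 produces any endpoint error of size $\delta$ with amplitude $(1/\tau+L)\delta$. Theorem 7 therefore holds in this endpoint model too, with $\delta'$ in place of $\delta$.

## VIII. Discussion and Future Work

We determined the cost of passing from piecewise-constant to measurable disturbances in data-driven abstraction and synthesis, for boxes and balls. In the range of Theorem 7, the cost is polynomial exactly when $\delta=O(\varepsilon^\kappa\log(1/\varepsilon))$. Beyond this threshold, faster sampling, longer experiments, feedback and randomisation cannot restore a polynomial bound. The shape of the disturbance set is part of the answer: for dynamics with a Lipschitz derivative, precision proportional to $\delta$ costs $\exp(\Theta(\delta^{-1/2}))$ experiments for a box and polynomially many for a ball.

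The results have several limits. The upper bounds need known constants $L$ and $M$, resets in a bounded neighbourhood of $X$, and the ability to inject disturbance signals. We count experiments and not computation, and Lemma 2 proves only that its dictionary exists. The superpolynomial lower bounds concern worst-case errors, since independent zero-mean noise can be reduced by repeating experiments. The constants in our upper and lower bounds on $\log N$ do not match.

It remains open to find the sharp law in the plane, the exact degree in the polynomial regime, and the exponent $\kappa$ for convex disturbance sets whose curvature lies between those of a box and a ball.
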